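\documentclass[12pt,titlepage]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\p}{\partial}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\hfill\mbox{{\bf Q.E.D.}}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}

\title{Local Truth from the Hessian Determinant:\\
Optimal Metrics in the Plane\\ and the Price of Learning Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
In the plane, the determinant can stand in for the whole Hessian. Let
$f$ be a $\mathcal{C}^{2}$ function on $\R^{2}$ whose Hessian
determinant is at most $M$ in absolute value. We assume neither
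convexity nor a bound on any derivative. We prove that every point is
the center of an ellipse, of any prescribed area $\pi r^{2}$, on which
$f$ is within $C\sqrt{M}r^{2}$ of its tangent plane. The proof rests on
a quantitative version of the Hartman--Nirenberg cylinder theorem. The
determinant formula for the risk of a kernel estimator with the best
metric thus becomes a uniform finite sample bound, valid for every
signature.

We then consider densities of this kind that are bounded by $B$ and
supported in a fixed disc. If the class contains a density equal to
$B/2$ near $z$, the minimax mean square error for $f(z)$ has exact
order $(B\sqrt{M}/n)^{2/3}\log^{2}n$. A kernel estimator with a metric
chosen from the data attains this order, even in the supremum norm.
Learning the metric therefore divides the sample size by $\log^{3}n$,
where the usual price of adaptation is $\log n$.

In every dimension $p\ge 3$ the geometric theorem is false, and local
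nonnegative kernels lose a power of $n$ even with the best metric. The
minimax rate over all estimators for $p\ge 3$ is left open.
\end{abstract}

\section{Introduction}

A kernel estimator averages the data over a window, and in more than
one dimension the shape of the window has to be chosen. Rodr\'{\i}guez
\cite{rod}, extending Fukunaga and Hostetler \cite{fh}, found the best
shape for a large family of estimators of a density $f$ at a point
$z\in\R^{p}$. Where the Hessian $H_{f}(z)$ is definite, the best metric
is the Hessian itself, and the mean square error is asymptotically a
constant multiple of
\begin{equation}
\left(\frac{f(z)\,|\det H_{f}(z)|^{1/2}}{n}\right)^{4/(p+4)} .
\label{eq:amse}
\end{equation}
Where the Hessian is indefinite, the leading bias can be cancelled. The
surfaces where the signature changes are called horizons in \cite{rod}.

Formula (\ref{eq:amse}) refers to no metric on the data space. It is
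proposed in \cite{rod} as an absolute limit on inference, to be
approached by estimating the metric from the data. However, it is a
limit for one fixed $f$. It gives no information until the window is so
small that $H_{f}$ is nearly constant on it, and the determinant does
not say when that happens. Two questions remain. Does a bound on the
determinant guarantee a good metric at every sample size? If it does,
can the data find that metric? We answer both in the plane:
\begin{center}
{\em a good metric always exists, and learning it costs a factor
$\log n$ in error.}
\end{center}

\subsection{Nonparametrics with No Metric Given}

Let $f\in\mathcal{C}^{2}(\R^{2})$ satisfy $|\det H_{f}|\le M$
everywhere. This is a weak and nonlinear condition. It allows every
function of one variable, however fast it oscillates, and it allows any
number of horizons. We prove the following.
\begin{enumerate}
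\item On each disc of radius $r$, some directional derivative of $f$
stays within $240\sqrt{M}r$ of its value at the center
(theorem~\ref{th:cyl}).
\item Each point is the center of an ellipse of area $\pi r^{2}$ on
which $f$ is within $C\sqrt{M}r^{2}$ of its tangent plane
(theorem~\ref{th:taylor}). For densities bounded by $B$, the best
metric thus gives mean square error at most $C(B\sqrt{M}/n)^{2/3}$ for
every $n$ (theorem~\ref{th:oracle}).
\item If the densities are also supported in a fixed disc, an explicit
rule for choosing the metric gives $C(B\sqrt{M}/n)^{2/3}\log^{2}n$ for
large $n$, at all points of the disc at once (theorem~\ref{th:upper}).
No estimator improves on this order at a single point $z$, provided the
class contains a density equal to $B/2$ near $z$
(theorem~\ref{th:lower}).
\end{enumerate}
The restriction to the plane is necessary. Both assertions of item 2
have false analogues in every dimension $p\ge3$, the second one for
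windows confined to a fixed neighborhood of $z$
(theorem~\ref{th:rods}).

The role of the signature for a fixed density was also analyzed by
Terrell and Scott \cite{ts}. The same determinant governs the
asymptotic error of optimal anisotropic meshes \cite{csx}, and Mirebeau
and Cohen \cite{mc} proposed it as a nonlinear measure of smoothness.
These error formulas are again limits for a fixed function. Fu
\cite{fu} obtains second order expansions without convexity, but almost
everywhere and from bounds on all the minors of the Hessian. The case
$M=0$ of item 1 is the cylinder theorem of Pogorelov and of Hartman and
Nirenberg \cite{hn} for entire graphs. We know of no earlier form of
items 1 and 2 for $M>0$ without convexity.

Adding a multiple of a rotation to $\nabla f$ is a device used by
Kirchheim and Pakzad for flat surfaces \cite{kir,pak}. We combine it
with the solution of the planar Markus--Yamabe problem \cite{fes,gut}.
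Our selection rule compares estimators in pairs, in the tradition of
Lepski \cite{lep} and of Goldenshluger and Lepski \cite{gl}. See
\cite{lr} for an unknown rotation of a planar density. In that
tradition pointwise adaptation typically replaces $n$ by $n/\log n$.
Here it replaces $n$ by $n/\log^{3}n$.

\section{Estimating Densities with a Variable Metric}
\label{sec:est}

We observe $X_{1},\ldots,X_{n}$, independent with density $f$. We write
$\D$ for the closed unit ball and $\|A\|$ for the operator norm. Until
section~\ref{sec:rods} the dimension is $p=2$, and $C,c$ denote
positive constants that depend at most on the kernel.

\subsection{The class}

For $M,B,R>0$, let $\F_{p}=\F_{p}(M,B,R)$ be the set of probability
densities $f\in\mathcal{C}^{2}(\R^{p})$ with
\[
|\det H_{f}|\le M,\qquad f\le B,\qquad f=0\mbox{ outside }R\D .
\]
The lower bounds need the class to have some room near $z$.

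\begin{assume}
\label{as:room}
$\F_{p}$ contains a density $\varphi$ that equals $B/2$ on a
neighborhood of $z$.
\end{assume}
In the plane this holds at $z=0$ as soon as $B^{4}/M$ and $1/(BR^{2})$
are below an absolute constant. To see this, dilate a fixed smooth
cutoff function of height $B/2$ until its integral is one.

\subsection{The kernel}

\begin{assume}
\label{as:K}
$K$ is a smooth, radially symmetric probability density supported in
$\D$, with $K(0)>0$.
\end{assume}
This is assumed throughout. For $\det A=1$ and $h>0$, the kernel
estimator with window $z+hA\D$ is
\begin{equation}
g_{n}(z;A)=\frac{1}{nh^{p}}\sum_{i=1}^{n}
K\left(\frac{A^{-1}(X_{i}-z)}{h}\right). \label{eq:gn}
\end{equation}
In the plane we use
\begin{equation}
h=\left(\frac{B}{Mn}\right)^{1/6},\qquad
\sigma=\sqrt{M}h^{2}=\sqrt{\frac{B}{nh^{2}}}
=\left(\frac{B\sqrt{M}}{n}\right)^{1/3}. \label{eq:sigma}
\end{equation}
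Thus $\sigma^{2}$ is (\ref{eq:amse}) with $f(z)$ and $|\det H_{f}(z)|$
replaced by their bounds.

\subsection{Letting the Data Choose the Metric}

Put $K_{j}(x)=-\p_{j}(x_{j}K(x))$ for $j=1,2$. Let $S_{j}(z;A)$ be
(\ref{eq:gn}) with $K_{j}$ in place of $K$. It measures the bending of
$f$ along the $j$th axis of the window. Let
\[
\A_{n}=\{A:\det A=1,\ \|A\|\le n\},\qquad
D_{t}=\diag(e^{-t},e^{t}),\qquad T=2\log n,
\]
and define
\begin{equation}
\Delta(z;A)=\max_{O\in SO(2)}\int_{0}^{T}
\Big(2|S_{1}(z;AOD_{t})|-|S_{2}(z;AOD_{t})|\Big)_{+}\,dt .
\label{eq:Delta}
\end{equation}
The idea is to squeeze the window $A$ along one axis and stretch it
along the other. If $A$ is a good metric, any substantial bending
should appear mainly along the stretched axis, and $\Delta$ adds up the
violations of this rule. Our estimator is
\begin{equation}
\hat{f}_{n}(z)=g_{n}(z;\hat{A}(z)), \label{eq:fhat}
\end{equation}
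where $\hat{A}(z)$ is a measurably chosen minimizer of the continuous
function $\Delta(z;\cdot)$ on the compact set $\A_{n}$.

\section{A Classic Result and Two Consequences}

The following theorem is due to Fessler \cite{fes} and Gutierrez
\cite{gut}. It settled the planar Markus--Yamabe problem, which was
also solved by Glutsyuk.

\begin{theorem}[Fessler, Gutierrez]
\label{th:my}
Let $Y:\R^{2}\to\R^{2}$ be of class $\mathcal{C}^{1}$. If at every
point both eigenvalues of $DY$ have negative real part, then $Y$ is
injective.
\end{theorem}

Call a $\mathcal{C}^{1}$ vector field $W$ on $\R^{2}$ {\em tame} if
$W(0)=0$ and, everywhere,
\[
\tr DW=0,\qquad |\det DW|\le 1 .
\]
If $W$ is tame, so are $-W$ and $x\mapsto P^{-1}W(Px)$ for every
invertible matrix $P$.

Tame fields arise as follows. Suppose $|\det H_{f}|\le M$ and
$\det A=1$, and put
\begin{equation}
u(x)=\frac{f(z+rAx)-f(z)-r\nabla f(z)\cdot Ax}{\sqrt{M}\,r^{2}} .
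\label{eq:u}
\end{equation}
Let $J$ be the rotation by $\pi/2$. Then
$W=J\nabla u=(-\p_{2}u,\p_{1}u)$ is tame. If $\det P=1$ then
$JP^{T}=P^{-1}J$, so replacing $A$ by $AP$ replaces $W$ by
$P^{-1}W(P\,\cdot)$.

\begin{lemma}[Chords]
\label{lm:chord}
If $W$ is tame, $x\ne y$ and $W(x)-W(y)=t(x-y)$, then $|t|\le1$.
\end{lemma}
\pf The eigenvalues of $DW$ are $\pm\sqrt{-\det DW}$, so they have
modulus at most one. For $t>1$, theorem~\ref{th:my} shows that
$x\mapsto W(x)-tx$ is injective. For $t<-1$ use $-W$. \qed

The next lemma says that a large value $v$ of a tame field forces a
long, nearly straight wall in the direction of $v$, along which the
field remains large.

\begin{lemma}[Walls]
\label{lm:wall}
Let $W$ be tame, $|d|\le1$, $v=W(d)$ and $|v|>1$. Then $d,v$ are
linearly independent, and there is a path $\Gamma$ in the parallelogram
\[
\{\alpha d+\beta v:\ |\alpha|\le2,\ |\beta|\le1/30\}
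\]
that joins the sides $\beta=\pm1/30$ and satisfies
\[
W(\Gamma)\subset\{\alpha d+\beta v:\ |\alpha|\le9,\
1/4\le\beta\le3/4\}.
\]
\end{lemma}
\pf Independence follows from lemma~\ref{lm:chord}. After conjugating
$W$ by a linear map we may assume $d=(1,0)$ and $v=(0,30)$. Let
$Q=[-1,2]\times[-1,1]$.

Mollify $W$ to get a smooth field $Y$ with $|Y-W|\le0.1$ and
$|\det DY|\le2$ on $Q$. By the coarea formula,
\[
\int_{10}^{20}\left(\int_{Q\cap\{Y_{2}=s\}}|dY_{1}|\right)ds
\le\int_{Q}|\det DY|\le12 .
\]
So the inner integral is at most $1.2$ for a set of $s\in(10,20)$ of
positive measure. By Sard's theorem we can choose such an $s$ that is a
regular value of $Y_{2}$ and of its restrictions to the sides of $Q$
and to the segment $[0,d]$, and that is not attained at a corner of
$Q$.

The level set in $Q$ then consists of finitely many disjoint simple
curves, each closed or with both ends on $\p Q$. Since
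$Y_{2}(0)<s<Y_{2}(d)$, one of them, $\Gamma$, crosses $[0,d]$ an odd
number of times. Hence $\Gamma$ meets every path from $0$ to $d$ in
$Q$. On $\Gamma$ we have $9.9\le W_{2}\le20.1$, so $\Gamma$ contains
neither $0$ nor $d$. The oscillation of $W_{1}$ on $\Gamma$ is at most
$1.4$.

Let $x\in\Gamma$. Both $W_{2}(x)$ and $30-W_{2}(x)$ exceed $|x_{2}|$.
By lemma~\ref{lm:chord}, $W(x)$ is not parallel to $x$, and $W(x)-v$ is
not parallel to $x-d$. The two corresponding determinants therefore
have constant signs on $\Gamma$. Reading the signs at a point of
$\Gamma\cap[0,d]$ gives
\begin{equation}
x_{2}W_{1}<x_{1}W_{2},\qquad
x_{2}W_{1}<(1-x_{1})(30-W_{2})\qquad\mbox{on }\Gamma.
\label{eq:signs}
\end{equation}

Now $\Gamma$ meets the polygonal path $0\to(0,1)\to(1,1)\to d$. At a
meeting point on a vertical side, (\ref{eq:signs}) gives $W_{1}<0$. At
a meeting point on the top, $W_{1}$ is less than the geometric mean of
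the two right hand sides, which is at most $7.5$. So $W_{1}<7.5$
somewhere on $\Gamma$. The reflected path shows that $W_{1}>-7.5$
somewhere on $\Gamma$. Consequently $|W_{1}|<8.9$ on all of $\Gamma$,
and (\ref{eq:signs}) gives $-1<x_{1}<2$ there.

Finally, by (\ref{eq:signs}), $\Gamma$ meets the horizontal axis only
between $0$ and $d$. So it can meet the path
\[
0\to(-1,0)\to(-1,1)\to(2,1)\to(2,0)\to d
\]
only on the top side of $Q$, and it must do so. In the same way it
meets the bottom side. Returning to the original coordinates gives the
lemma. \qed

\section{Existence of the Optimal Norm}

\subsection{On Every Disc the Graph is Nearly a Cylinder}

\begin{theorem}
\label{th:cyl}
Let $f\in\mathcal{C}^{2}(\R^{2})$ with $|\det H_{f}|\le M$ everywhere.
For every $z$ and $r>0$ there is a unit vector $e$ such that
\[
|e\cdot(\nabla f(x)-\nabla f(z))|\le240\sqrt{M}\,r
\qquad\mbox{for }|x-z|\le r .
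\]
More precisely, if $W$ is tame and $v$ is a longest vector in $W(\D)$,
then $W(\D)$ lies within distance $240$ of $\R v$.
\end{theorem}
\pf The first statement follows from the second, applied to
(\ref{eq:u}) with $A=I$ and with $e$ parallel to $v$.

Rotate so that $v=(0,a)$. Suppose that some $v'\in W(\D)$ has first
coordinate $b$ with $|b|>240$. Write points as $\beta v+\beta'v'$.
Since $|b|\le|v'|\le a$, a vector of length at most one has
$|\beta'|\le1/|b|$ and $|\beta|\le2/|b|$.

Let $\Gamma,\Gamma'$ be the walls of $v,v'$, and put
$\tau=4/|b|<1/60$. Then $\Gamma$ stays in $|\beta'|\le\tau$ and runs
from $\beta\le-1/30+\tau$ to $\beta\ge1/30-\tau$. So it crosses the
square $|\beta|,|\beta'|\le1/60$ between two opposite sides. In the
same way $\Gamma'$ crosses this square between the other two sides.
Hence the walls have a common point. There the $\beta'$ coordinate of
$W$ is at most $9/|b|$, because the point is on $\Gamma$, and at least
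$1/4-9/|b|$, because it is on $\Gamma'$. This is impossible. \qed

Letting $M\to0$ and then $r\to\infty$ recovers the cylinder theorem for
entire graphs. The hypothesis cannot be imposed on the disc alone. For
example, $\lambda|x|$ has zero Hessian determinant away from the
origin, for every $\lambda$.

\subsection{Taylor's Theorem with the Determinant}

\begin{theorem}
\label{th:taylor}
There is an absolute constant $C_{1}$ with the following property. Let
$f\in\mathcal{C}^{2}(\R^{2})$ with $|\det H_{f}|\le M$ everywhere,
where $M>0$. For every $z$ and $r>0$ there is a matrix $A$ with
$\det A=1$ such that, for all $|x|\le1$,
\begin{eqnarray}
|A^{T}(\nabla f(z+rAx)-\nabla f(z))|&\le&C_{1}\sqrt{M}\,r,
\label{eq:grad}\\
|f(z+rAx)-f(z)-r\nabla f(z)\cdot Ax|&\le&C_{1}\sqrt{M}\,r^{2}.
\label{eq:taylor}
\end{eqnarray}
If $f$ vanishes outside $R\D$, we can also require
$\|A\|\le\max(1,240R/r)^{3/2}$.
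\end{theorem}
\pf Let $\Lambda(A)=\max_{\D}|W|$ for the tame field of (\ref{eq:u}).
Then (\ref{eq:grad}) says that $\Lambda(A)\le C_{1}$, and
(\ref{eq:taylor}) follows by integration. Put $b=1920$ and
$C_{1}=84b$. We show that any metric with $a=\Lambda(A)>C_{1}$ can be
improved.

Apply theorem~\ref{th:cyl} to $W(8\,\cdot)/8$. After multiplying $A$ on
the right by a rotation, which changes neither $\Lambda(A)$ nor
$\|A\|$, we have $|W_{1}|\le b$ on $8\D$. We claim that
\begin{equation}
|W_{2}(x)|\le a+20b\qquad\mbox{when }|x|\le8,\ |x_{1}|\le1/8 .
\label{eq:tube}
\end{equation}
Suppose this fails at $x$. For $y=(y_{1},0)$ with $|y_{1}|\le1$, the
difference $W_{2}(x)-W_{2}(y)$ has constant sign and modulus greater
than $20b$. Consider
\[
(x_{1}-y_{1})(W_{2}(x)-W_{2}(y))-x_{2}(W_{1}(x)-W_{1}(y)).
\]
The second term has modulus at most $16b$. At $y_{1}=\pm1$ the first
term has opposite signs and modulus greater than $17b$. So the
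expression vanishes for some $y$. Then $W(x)-W(y)$ is parallel to
$x-y\ne0$ and has length greater than $20b>|x-y|$. This contradicts
lemma~\ref{lm:chord} and proves (\ref{eq:tube}).

For $A'=A\,\diag(1/8,8)$ we now have
\[
\Lambda(A')\le8b+\frac{a+20b}{8}\le\frac{a}{4}.
\]
Start from the identity and repeat this step until
$\Lambda\le C_{1}$. If $k\ge1$ steps are needed, then
$4^{k}\le\Lambda(I)$. So the final matrix has
$\|A\|\le8^{k}\le\max(1,\Lambda(I))^{3/2}$.

For the last assertion it suffices to show that
$|\nabla f|\le120\sqrt{M}R$, since then $\Lambda(I)\le240R/r$. Given
$x\in R\D$, write $x=x_{0}+Rd$ with $|x_{0}|=R$ and $|d|\le1$. The
field $W(y)=J\nabla f(x_{0}+Ry)/(\sqrt{M}R)$ is tame and vanishes
outside $2\D$. If $v=W(d)$ had $|v|>120$, an endpoint of its wall would
have norm at least $|v|/30-2>2$. Yet $|W|\ge|v|/4-9>0$ at that point, a
contradiction. \qed

\begin{theorem}
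\label{th:oracle}
Let $f\in\mathcal{C}^{2}(\R^{2})$ be a density with $f\le B$ and
$|\det H_{f}|\le M$. For every $z$ and $n$ there is a matrix $A$ with
$\det A=1$ and
\[
E|g_{n}(z;A)-f(z)|^{2}\le C\left(\frac{B\sqrt{M}}{n}\right)^{2/3}.
\]
\end{theorem}
\pf Take $r=h$ in theorem~\ref{th:taylor}. Since $K$ is symmetric, the
bias is at most $C_{1}\sigma$. The variance is at most
$\sigma^{2}\int K^{2}$. \qed

\subsection{Which Way the Cylinder Points}

A statistician must also be able to recognize a good metric. The next
lemma makes this possible. It says that the cylinder of
theorem~\ref{th:cyl} can be taken roughly parallel to any segment
through the center along which the slope is nearly constant.

\begin{lemma}
\label{lm:dir}
Let $u\in\mathcal{C}^{2}(\R^{2})$ with $|\det H_{u}|\le1$ and
$\nabla u(0)=0$. Suppose that $|\p_{1}u|\le m$ on $[-6,6]\times\{0\}$.
Then, for some $\kappa\in[-1/2,1/2]$,
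\[
|\p_{1}u+\kappa\,\p_{2}u|\le C(1+m)\qquad\mbox{on }\D .
\]
\end{lemma}
\pf Let $W=(-\p_{2}u,\p_{1}u)$, and let $v=W(d)$, $d\in\D$, be a
longest vector in $W(\D)$. We may assume $v\ne0$. If
$|v_{2}|\le|v_{1}|/2$, theorem~\ref{th:cyl} gives the result with
$\kappa=v_{2}/v_{1}$.

Otherwise $|v_{1}|<2|v_{2}|$. It suffices to show
$|v_{2}|\le C(1+m)$, for then $\kappa=0$ works. Suppose $|v_{2}|>60$.
The ends of the wall of $v$ lie on opposite sides of the horizontal
axis, so the wall meets the axis at a point $x=\alpha d+\beta v$. There
$|\beta v_{2}|\le2$, and so $|x_{1}|\le2+|\beta v_{1}|\le6$. Hence
$m\ge|W_{2}(x)|\ge|v_{2}|/4-9$. \qed

\section{Learning the Optimal Norm}

The first lemma is deterministic and holds for every sample.

\begin{lemma}
\label{lm:compare}
For all $z$ and all $A,A'\in\A_{n}$,
\[
|g_{n}(z;A)-g_{n}(z;A')|\le\Delta(z;A)+\Delta(z;A').
\]
\end{lemma}
\pf We omit $z$ from the notation. Write $A^{-1}A'=OD_{\tau}O'$ with
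rotations $O,O'$ and $0\le\tau\le T$, and put $A_{t}=AOD_{t}$. Since
$K$ is radial, $g_{n}(A_{0})=g_{n}(A)$ and
$g_{n}(A_{\tau})=g_{n}(A')$. Also
$K_{2}-K_{1}=x_{1}\p_{1}K-x_{2}\p_{2}K$, which gives
\[
\frac{d}{dt}g_{n}(A_{t})=S_{2}(A_{t})-S_{1}(A_{t}).
\]
The modulus of the right hand side is at most
\[
|S_{1}|+|S_{2}|\le(2|S_{1}|-|S_{2}|)_{+}+(2|S_{2}|-|S_{1}|)_{+}.
\]
The integral of the first term over $[0,\tau]$ is at most $\Delta(A)$.
For the second term, note that $A'(O')^{-1}JD_{t}=A_{\tau-t}J$, and
that multiplication on the right by $J$ interchanges $S_{1}$ and
$S_{2}$. So its integral is at most $\Delta(A')$. \qed

The second lemma controls the noise. Windows far apart along a path
overlap very little. As a result, maximizing the total noise over all
paths costs only a constant factor.

\begin{lemma}
\label{lm:noise}
Let $Z$ be the supremum, over $|z|\le R$ and $A\in\A_{n}$, of
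\[
|g_{n}-Eg_{n}|(z;A)+\sum_{j=1}^{2}\int_{0}^{T}
|S_{j}-ES_{j}|(z;AD_{t})\,dt .
\]
For $n\ge n_{0}(M,B,R,K)$ and every $f\in\F_{2}$ we have
$EZ^{2}\le C\sigma^{2}\log^{2}n$.
\end{lemma}
\pf Fix $z$, $A$ and $j$, and call the corresponding integral $I$. The
variables $Y_{i}=A^{-1}(X_{i}-z)/h$ have density at most $Bh^{2}$. Put
$\xi_{i}(t)=K_{j}(D_{t}^{-1}Y_{i})/(nh^{2})$. Then
$I=\|\sum_{i}(\xi_{i}-E\xi_{i})\|$, with the norm of $L^{1}[0,T]$.
For each $t$ the sum has variance at most $C\sigma^{2}$, so
$EI\le CT\sigma$.

The ellipses $D_{s}\D$ and $D_{t}\D$ overlap in area at most
$4e^{-|s-t|}$. Therefore
\[
\sum_{i}E\|\xi_{i}\|^{2}\le\frac{CB}{nh^{2}}
\int_{0}^{T}\!\!\int_{0}^{T}e^{-|s-t|}\,ds\,dt\le CT\sigma^{2},
\qquad
\|\xi_{i}\|\le\frac{CT}{nh^{2}}=\frac{CT\sigma^{2}}{B}.
\]
Following Yurinskii \cite{yur}, reveal the observations one at a time.
By the triangle inequality, the $i$th martingale increment of $I-EI$
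has modulus at most $\|\xi_{i}\|+E\|\xi_{i}\|$.

Freedman's inequality \cite{fre} says that a centered martingale, with
increments bounded by $b$ and conditional variances summing to at most
$v$, exceeds $\sqrt{2vx}+2bx/3$ with probability at most $e^{-x}$.
Thus, with probability at least $1-e^{-x}$,
\begin{equation}
I\le C\left(T\sigma+\sigma\sqrt{Tx}+Tx\sigma^{2}/B\right).
\label{eq:freedman}
\end{equation}
By the same inequality, $|g_{n}-Eg_{n}|(z;A)$ obeys this bound with
probability at least $1-2e^{-x}$.

We have $|X_{i}|\le R$, $\|A^{-1}\|\le n$ and
$\|D_{t}^{-1}\|\le n^{2}$. So for large $n$ the expression defining $Z$
is Lipschitz in $(z,A^{-1})$ with constant at most $n^{C}$. Up to an
error $1/n$, its supremum is attained on a fixed set of $n^{C'}$ pairs.
Apply (\ref{eq:freedman}) to these pairs with $x=C'\log n+y$, take the
union bound, and integrate in $y$. Since $\sigma\log n\to0$, the last
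term in (\ref{eq:freedman}) is negligible. \qed

\begin{theorem}
\label{th:upper}
For $n\ge n_{0}(M,B,R,K)$, the estimator (\ref{eq:fhat}) satisfies
\[
\sup_{f\in\F_{2}}E\sup_{|z|\le R}|\hat{f}_{n}(z)-f(z)|^{2}
\le C\left(\frac{B\sqrt{M}}{n}\right)^{2/3}\log^{2}n .
\]
\end{theorem}
\pf Fix $f$ and $z$. Let $A_{*}$ be given by theorem~\ref{th:taylor}
with $r=6h$. Its norm is at most $\max(1,40R/h)^{3/2}$, so
$A_{*}\in\A_{n}$ for large $n$. By (\ref{eq:taylor}),
\begin{equation}
|g_{n}(z;A_{*})-f(z)|\le C\sigma+Z. \label{eq:atstar}
\end{equation}

We next bound $\Delta(z;A_{*})$. Fix a rotation $O$, and let $u_{t}$ be
(\ref{eq:u}) with $r=h$ and $A=A_{*}OD_{t}$. Then
$u_{t}=u_{0}\circ D_{t}$, and (\ref{eq:grad}) gives
$|\nabla u_{0}|\le6C_{1}$ on $6\D$. For $t\ge0$ and $|x_{1}|\le6$,
\[
|\p_{1}u_{t}(x_{1},0)|=e^{-t}|\p_{1}u_{0}(e^{-t}x_{1},0)|\le6C_{1}.
\]
By lemma~\ref{lm:dir}, for each $t\ge 0$ there is a $\kappa$ with
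$|\kappa|\le1/2$ and $|\p_{1}u_{t}+\kappa\p_{2}u_{t}|\le C$ on $\D$.

Put $s_{ij}=\int K(x)\,x_{i}\,\p_{j}u_{t}(x)\,dx$. Then
\[
|s_{11}+\kappa s_{12}|\le C,\qquad|s_{21}+\kappa s_{22}|\le C .
\]
Moreover $s_{12}=s_{21}$, since their difference is the integral of an
angular derivative against a radial function. It follows that
$|s_{11}|\le|s_{22}|/4+C$. Integration by parts and $\int xK=0$ give
$ES_{j}(z;A_{*}OD_{t})=\sigma s_{jj}$. Hence
$2|ES_{1}|-|ES_{2}|\le C\sigma$ along every path in (\ref{eq:Delta})
that starts at $A_{*}$. Since $A_{*}O\in\A_{n}$, we obtain
\[
\Delta(z;A_{*})\le CT\sigma+2Z .
\]

By definition $\Delta(z;\hat{A}(z))\le\Delta(z;A_{*})$. So
lemma~\ref{lm:compare} and (\ref{eq:atstar}) give
\[
|\hat{f}_{n}(z)-f(z)|\le CT\sigma+5Z\qquad\mbox{for all }|z|\le R,
\]
and lemma~\ref{lm:noise} finishes the proof. \qed

\section{The Efficiency Lost by Not Knowing the Norm}

One might expect $(\log n)^{2/3}$ in place of $\log^{2}n$ in
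theorem~\ref{th:upper}. That is the cost of searching for one faint
ridge in an unknown direction. There is, however, a harder
configuration. Many ridges of height about $\sigma\log n$ point at $z$
and taper off before reaching it. One of them may instead continue
across $z$. The continuation can be made so thin that the data do not
reveal whether it is there.

\subsection{A Ridge that Stops and a Ridge that Does Not}

In this section points of the plane are written $(x,y)$.

\begin{lemma}
\label{lm:ridge}
For every integer $L\ge2$ there are smooth functions
$0\le F_{0}\le F_{1}\le L$ on $\R^{2}$ with the following properties.
\begin{enumerate}
\item $|\det H_{F_{0}}|\le C$ and $|\det H_{F_{1}}|\le C$.
\item $F_{1}$ is supported in
$\{|x|\le\frac12\max(1,|y|),\ |y|\le4^{L}\}$, and $F_{0}=0$ for
$|y|\le1$.
\item The difference $G=F_{1}-F_{0}$ satisfies
\[
G(0,0)=L,\quad\int G\le CL,\quad\int G^{2}\le CL,\quad
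\int_{|y|\le1}G^{2}\le C .
\]
\end{enumerate}
\end{lemma}
\pf Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on
$[-1/2,1/2]$ and vanishes outside $[-1,1]$. Fix a smooth even $\rho$,
nondecreasing on $[0,\infty)$, with $1\le\rho(y)\le\max(1,|y|)$ and
with $\rho(y)=|y|$ for $|y|\ge2$. Put
\[
U_{1}(x,y)=\chi(x/\rho(y)),\qquad U_{0}(x,y)=U_{1}(x,y)(1-\chi(y)).
\]
Both functions have bounded second derivatives on $\R^{2}$, and
$U_{1}-U_{0}=\chi(x)\chi(y)$. Define
\[
F_{i}(x,y)=\chi(4^{-L}y)\sum_{k=1}^{L}U_{i}(2^{k}x,2^{-k}y).
\]
Item 2 is immediate. Item 3 follows from
\[
G=\sum_{k=1}^{L}\chi(2^{k}x)\chi(2^{-k}y).
\]
Indeed, the supports of terms $k$ and $l$ overlap in area at most
$4\cdot2^{-|k-l|}$, and within $|y|\le1$ in area at most
$4\cdot2^{-\max(k,l)}$.

For item 1, fix a point and put $w_{k}=2^{-k}\rho(2^{-k}y)$, so that
$w_{k+1}\le w_{k}/2$. Call $k$ active if the $k$th summand is not
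constant near the point. An active $k$ satisfies
$w_{k}/2\le|x|\le w_{k}$, or else $i=0$ and $1/2\le2^{-k}|y|\le1$. In
either case all summands of index at least $k+2$ vanish near the point.
So the active indices lie in a pair $\{k,k+1\}$. In the area preserving
coordinates $(2^{k}x,2^{-k}y)$ these two summands have bounded
Hessians. This proves item 1 for $|y|<4^{L}/2$.

For $4^{L}/2\le|y|\le4^{L}$ the summands equal $\chi(4^{k}x/|y|)$. They
have bounded first and second derivatives there, and at most two are
active. So the Hessian of $F_{i}$ is bounded by $C(1+L\,16^{-L})\le C$
in this region. \qed

\subsection{No Estimator Does Better}

\begin{theorem}
\label{th:lower}
Let $p=2$ and let assumption~\ref{as:room} hold. There is an absolute
constant $c>0$ such that, for all sufficiently large $n$ and every
estimator $\tilde{f}_{n}(z)$,
\[
\sup_{f\in\F_{2}}E|\tilde{f}_{n}(z)-f(z)|^{2}
\ge c\left(\frac{B\sqrt{M}}{n}\right)^{2/3}\log^{2}n .
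\]
\end{theorem}
\pf Use coordinates centered at $z$. For small absolute constants
$c_{1},c_{2}$, to be fixed below, put
\[
L=\lfloor(\log n)/20\rfloor,\qquad N=4^{L},\qquad
\eta=c_{1}h,\qquad\epsilon=c_{2}\sqrt{M}\eta^{2}.
\]
For $j=1,\ldots,N$, let $O_{j}$ be the rotation by $\pi j/N$ and let
\[
P_{j}=\eta\sqrt{N}\,O_{j}\,\diag(1/N,1),\qquad\det P_{j}=\eta^{2}.
\]

Consider the image under $P_{j}$ of the support of $F_{1}$. The part
with $|y|\ge1/2$ goes into a double sector of half angle less than
$1/N$, and these sectors are disjoint away from the origin. The part
with $|y|\le1/2$ goes inside the open disc of radius $\eta\sqrt{N}$,
while the part with $|y|\ge1$ stays outside this disc. Hence
\begin{equation}
P_{i}\big(\operatorname{supp}F_{1}\cap\{|y|\ge1\}\big)\cap
P_{j}\big(\operatorname{supp}F_{1}\big)=\emptyset
\qquad(i\ne j). \label{eq:disjoint}
\end{equation}
All the images lie within distance $C\eta8^{L}$ of the origin, and this
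distance tends to zero.

Fix a smooth density $\psi$ supported away from the origin, inside the
neighborhood where $\varphi=B/2$. Define
\[
f_{0}=\varphi+\epsilon\sum_{j=1}^{N}F_{0}\circ P_{j}^{-1}-m\psi,
\qquad
f_{j}=f_{0}+\epsilon\,G\circ P_{j}^{-1}-\mu\psi ,
\]
where $m$ and $\mu$ make all the integrals equal to one. Then $m\to0$
and $0\le\mu\le C\epsilon\eta^{2}L$, so that $n\mu^{2}\to0$.

In $f_{j}$ the $j$th copy of $F_{0}$ has been replaced by $F_{1}$. By
(\ref{eq:disjoint}), the ridges in each of $f_{0},\ldots,f_{N}$ have
disjoint supports. Each ridge has Hessian determinant of modulus at
most $C\epsilon^{2}/\eta^{4}=Cc_{2}^{2}M$. Fix $c_{2}$ so that this is
at most $M$. Since $\epsilon L\to0$, for large $n$ all the $f_{j}$
belong to $\F_{2}$, and $f_{0}\ge B/4$ where $\varphi$ has been
modified. Moreover,
\[
f_{j}(z)-f_{0}(z)=\epsilon L\qquad(j=1,\ldots,N).
\]

Let $Q_{j}$ be the law of the sample under $f_{j}$, and let
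$\bar{Q}=N^{-1}\sum_{j\ge1}Q_{j}$. Put
$\gamma=n\epsilon^{2}\eta^{2}/B=c_{1}^{6}c_{2}^{2}$. By
lemma~\ref{lm:ridge},
\[
n\int\frac{(f_{i}-f_{0})(f_{j}-f_{0})}{f_{0}}\le
\begin{cases}C\gamma L+o(1),&i=j,\\ C\gamma+o(1),&i\ne j.\end{cases}
\]
For $i\ne j$ we used (\ref{eq:disjoint}) to restrict both copies of $G$
to $|y|\le1$, and then the Cauchy--Schwarz inequality. Fix $c_{1}$ so
that $C\gamma\le1/2$. Then, for large $n$,
\begin{align*}
\int\left(\frac{d\bar{Q}}{dQ_{0}}\right)^{2}dQ_{0}
&=\frac{1}{N^{2}}\sum_{i,j}
\left(1+\int\frac{(f_{i}-f_{0})(f_{j}-f_{0})}{f_{0}}\right)^{n}\\
&\le e^{o(1)}\left(e^{1/2}+4^{-L}e^{L/2}\right)\le2 .
\end{align*}
So $Q_{0}$ and $\bar{Q}$ are at total variation distance at most $1/2$.
The mean square errors of any estimator under these two laws add up to
at least
\[
\frac{(\epsilon L)^{2}}{2}\int\min(dQ_{0},d\bar{Q})
\ge\frac{(\epsilon L)^{2}}{4}.
\]
Since $\epsilon=c_{1}^{2}c_{2}\sigma$, the theorem follows. \qed

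Theorems~\ref{th:upper} and~\ref{th:lower} identify the minimax risk as
being of order $\sigma^{2}\log^{2}n$, both at the point $z$ and in the
squared supremum norm. By theorem~\ref{th:oracle}, a statistician who
is told the metric has risk at most $C\sigma^{2}$.

\section{An Example: Rods in Three or More Dimensions}
\label{sec:rods}

The planar proofs work because walls in different directions must
cross. In space, rods in different directions can pass each other, and
together they can block every line through a point. The example below
is built on a cubic packing of square rods familiar from
crystallography \cite{ok}. In this section constants may depend on
$p$, $K$, the class and $\varphi$, but not on $n$.

\begin{theorem}
\label{th:rods}
Let $p\ge3$.
\begin{enumerate}
\item For all $r,N>0$ there is an $f\in\mathcal{C}^{2}(\R^{p})$ with
$\det H_{f}\equiv0$ such that $\sup_{rA\D}|f-\ell|\ge N$ for every $A$
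with $\det A=1$ and every affine function $\ell$.
\item Under assumption~\ref{as:room} there are $r_{0},c>0$ such that,
for large $n$,
\[
\sup_{f\in\F_{p}}\ \inf_{h\|A\|\le r_{0}}E|g_{n}(z;A)-f(z)|^{2}
\ge c\,n^{-4(p-1)/(p^{2}+4p-4)} .
\]
The infimum is over nonrandom $h>0$ and $A$ with $\det A=1$, which may
depend on $f$. The exponent $4(p-1)/(p^{2}+4p-4)$ is smaller than
$4/(p+4)$.
\end{enumerate}
\end{theorem}
\pf Let $(a_{1},a_{2},a_{3})=(0,\frac12,1)$ and
$q_{i}=\cos(x_{i}+a_{i})$. With $t_{\pm}=\max(\pm t,0)$, put
\[
G(x)=(q_{1})_{+}^{3}(q_{2})_{-}^{3}+(q_{2})_{+}^{3}(q_{3})_{-}^{3}
+(q_{3})_{+}^{3}(q_{1})_{-}^{3}+\sum_{i=4}^{p}(1-\cos x_{i}).
\]
This function is $\mathcal{C}^{2}$, nonnegative and periodic, and
$G(0)=0$. The first three terms require mutually incompatible signs. So
at any point at least two of them vanish, along with their first and
second derivatives. The remaining one omits a variable $x_{k}$ with
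$k\le3$. At that point $\p_{k}G$ and the $k$th row of $H_{G}$ vanish.
In particular $\det H_{G}\equiv0$.

Next, $G$ does not vanish identically on any line $\{tv\}$. This is
clear if $v_{i}\ne0$ for some $i\ge4$. Otherwise, vanishing would force
the three functions $\cos(a_{i}+tv_{i})$ to have the same sign for all
$t$ outside a discrete set. They would then have the same first
positive zero and the same first negative zero. This forces
$|a_{1}|=|a_{2}|=|a_{3}|$, which is false. By compactness of the set of
directions there are $\rho,\gamma>0$ such that
\begin{equation}
\mbox{each line through $0$ contains a $y$ with }|y|\le\rho
\mbox{ and }G(y)\ge2\gamma. \label{eq:block}
\end{equation}

For such a $y$ we have $G(y)+G(-y)-2G(0)\ge2\gamma$. So every affine
function differs from $G$ by at least $\gamma/2$ somewhere on any
centered ellipsoid with a semiaxis of length at least $\rho$. Item 1
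follows with $f(x)=(2N/\gamma)G(\rho x/r)$.

For item 2, choose $\theta>0$ such that $K\ge K(0)/2$ on $3\theta\D$.
We claim that
\begin{equation}
\int K(x)G(Sx)\,dx\ge c\qquad\mbox{for every invertible $S$ with }
\|S\|\ge\rho/\theta. \label{eq:avg}
\end{equation}
Apply (\ref{eq:block}) to the longest axis of $S\D$. This gives
$x_{0}\in\theta\D$ with $G(Sx_{0})\ge2\gamma$. Divide the period cube
into a fixed number of cubes, so small that translation by the
difference of two points of one cube changes $G$ by at most $\gamma$.
There is a set $U\subset\theta\D$, of measure at least $c$, that $S$
maps into a single small cube modulo the periods. For any $x_{1}\in U$
we have $G(Sx)\ge\gamma$ on $x_{0}-x_{1}+U\subset3\theta\D$. This
proves (\ref{eq:avg}).

Use coordinates centered at $z$, and choose $r_{0}$ with $\varphi=B/2$
on $3r_{0}\D$. Let $\zeta\ge0$ be a smooth function that equals $1$ on
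$r_{0}\D$ and is supported in $2r_{0}\D$. Let $\psi$ be a smooth
density supported in $2r_{0}<|x|<3r_{0}$. Put
\[
f(x)=\varphi(x)+a\,\zeta(x)G(x/\delta)-m\psi(x),\qquad
a=c_{3}\delta^{2-2/p},
\]
where $m=O(a)$ makes the integral one.

The Hessian of $\zeta(x)G(x/\delta)$ has entries $O(\delta^{-2})$. In
the row and column of the omitted variable its entries are
$O(\delta^{-1})$, and the diagonal entry is $O(1)$. Its determinant is
therefore $O(\delta^{2-2p})$. So $f\in\F_{p}$ for a small constant
$c_{3}$ and all small $\delta$.

If $\rho\delta/\theta\le h\|A\|\le r_{0}$, then (\ref{eq:avg}) with
$S=hA/\delta$ shows that the bias is at least $ca$. If
$h\|A\|<\rho\delta/\theta$, then $h<\rho\delta/\theta$ and the variance
is at least
\[
\frac{1}{n}\left(\frac{B}{2h^{p}}\int K^{2}-B^{2}\right)
\ge\frac{c}{n\delta^{p}} .
\]
The choice $\delta=n^{-1/(p+4-4/p)}$ gives item 2. \qed

\section{Conclusions}

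In the plane, a global bound on the Hessian determinant is a true
smoothness condition. It supplies a good metric at every point and
every scale, and the horizons are no obstacle to this. The order of
risk in (\ref{eq:amse}) then holds uniformly, with $f(z)$ and
$|\det H_{f}(z)|$ replaced by their bounds, provided the metric is
known. When it is not known, the minimax mean square error for
densities of bounded support is larger by a factor of order
$\log^{2}n$, under assumption~\ref{as:room}. An ordinary kernel
estimator with a well chosen metric attains this order.

We have not determined the sharp constants, nor the minimax rate without
the restriction on the support. For $p\ge3$, theorem~\ref{th:rods}
shows that no fixed choice of metric, even one that depends on $f$,
makes (\ref{eq:amse}) uniform for local nonnegative kernels. It does
not rule out other estimators. Whether some estimator attains
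$n^{-4/(p+4)}$ on $\F_{p}$, up to logarithms, remains open.

\end{document}
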